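# The cost of the hyperparameters in minimum description length complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwivedi, Singh, Yu and Wainwright measure the complexity of an overparameterized linear model by the smallest redundancy $R$ in a family of ridge-based codes. Their main theorem evaluates $R$ for penalties that commute with the design. The optimal code depends on the unknown parameter, and the cost of describing it is only approximated. We determine this cost. For every family of ridge or kernel codes generated by $k$ positive semidefinite matrices, commuting or not, we construct one two-part code with redundancy at most
$$R+k\log(1+R/k)+2\log\log(e+R/k)+O(k)$$
for every mean vector. The constant is universal, and we prove a lower bound that matches the second term, including its coefficient. We also show that minimizing the observed codelength over the hyperparameters gives in-sample mean squared error at most $\sigma^2(2R+O(k))/n$, and that neither term can be improved. Under a small-ball condition, the out-of-sample error has the same order. The proofs rest on a dimension-free bracketing bound for cones of positive semidefinite matrices.

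## 1. Introduction

A complexity measure should tell us how well a fitted model will predict. The number of parameters $d$ does this when it is small relative to the sample size $n$, but says little when $d>n$. The minimum description length (MDL) principle offers a replacement: the extra codelength needed to transmit the responses when their distribution is unknown (Grünwald, 2007).

Dwivedi et al. (2023) applied this principle to ridge regression. Their complexity, MDL-COMP, is the redundancy of the best code in a ridge family plus a charge for the hyperparameters of that code. They evaluated it for penalties that share the eigenvectors of $X^\top X$, and showed that the redundancy bounds the in-sample error of the corresponding estimator. Both results concern an oracle, because the best penalty is a function of the true parameter. Their experiments use a data-driven criterion, Prac-MDL-COMP, for which they prove no guarantee. They also pose the connection with out-of-sample error as an open problem.

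This work asks what remains of these results when the oracle is removed.

**Our contributions.** We treat all families with $k$ generators, arbitrary designs and arbitrary means.

- Theorem 1 extends the redundancy formula of Dwivedi et al. to these families. It then attains the oracle redundancy $R$ with a valid code, at an extra cost of essentially $k\log(1+R/k)+O(k)$.
- Theorem 2 shows that no code has a smaller cost for their own family, up to $O(k)$. It also gives the sharp asymptotic cost for that family when $R\ll k$.
- Theorem 3 proves their in-sample bound for data-driven hyperparameters, with the same leading constant and an additive $O(k)$.
- Theorem 4 gives an out-of-sample bound for the same estimator.

The constants depend neither on $n$ and $d$ nor on the spectra of the generators, and the hyperparameters range over the whole orthant.

**Organization.** Section 2 gives background and Section 3 defines the codes. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

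## 2. Background on ridge-based description length

We observe $y=\mu+\xi\in\mathbb R^n$, where $\xi\sim N(0,\sigma^2I)$ and $\sigma$ is known. After dividing by $\sigma$, we take $\sigma=1$. Write $P_\mu$ for the law of $y$ and $p_\mu$ for its density. A code is a distribution $Q$ on $\mathbb R^n$, and its redundancy is $\mathrm{KL}(P_\mu\|Q)$. Codelengths are in nats and are not divided by $n$. The letter $C$ denotes universal constants.

### 2.1 The oracle complexity

Let $X^\top X$ have nonzero eigenvalues $\rho_j$ and corresponding eigenvectors $u_j$. Let $\mu=X\theta_\star$ and $w_j=u_j^\top\theta_\star$. Theorem 1 of Dwivedi et al. states that the smallest redundancy among ridge codes with penalty $\sum_j\lambda_ju_ju_j^\top$ is
$$R=\tfrac12\sum_j\log(1+\rho_jw_j^2),\tag{1}$$
attained at $\lambda_j=w_j^{-2}$. The proof of their Theorem 2 shows that this oracle penalty gives $\mathbb E\|X(\hat\theta-\theta_\star)\|^2\le 2R$.

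MDL-COMP adds $\frac12\sum_j\log\lambda_j$ to (1), as an approximate codelength for the penalty. This term is infinite if one $w_j$ vanishes. It also changes by $\operatorname{rank}(X)\log s$ when $(X,\theta_\star)$ is replaced by $(sX,\theta_\star/s)$, although the law of the data stays the same. Their theorem therefore leaves open which redundancy can actually be achieved.

### 2.2 Known results

**Coding.** Log-determinant bounds for a fixed Gaussian prior are standard (Seeger et al., 2008). Two-part codes for smooth i.i.d. families pay about $\frac k2\log n$ for $k$ parameters, plus terms that depend on the family (Grünwald, 2007; Miyamoto et al., 2023). Mourtada (2023) characterizes the minimax redundancy of any given set of Gaussian means up to constant factors, which does not resolve the additive cost studied here. Miyaguchi and Yamanishi (2018) give algorithms for selecting many penalties by MDL.

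**Tuning.** Prac-MDL-COMP selects the penalty by maximum marginal likelihood. This method has been analyzed for particular priors (Szabó et al., 2013). The general theory of Rousseau and Szabó (2017) is asymptotic, assumes an entropy bound on the hyperparameter set, and attains the oracle rate up to a diverging factor. Ignatiadis and Lolas (2020) study group ridge penalties in proportional asymptotics.

The closest dimension-free results are those of Kneip (1994) for Mallows' $C_p$ and of Bellec and Yang (2019) for $Q$-aggregation. They require commuting, totally ordered smoothers, or finite unions of such families. This covers one continuous hyperparameter but not several.

## 3. Description length with $k$ hyperparameters

### 3.1 Ridge codes generated by $k$ matrices

Fix nonzero positive semidefinite (PSD) matrices $A_1,\dots,A_k\in\mathbb R^{d\times d}$. For $t\in\mathbb R_+^k$, put $A_t=\sum_jt_jA_j$. Consider the ridge penalty $\theta^\top A_t^{-1}\theta$, taken to be infinite outside the range of $A_t$. Set $K_j=XA_jX^\top$ and
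$$K_t=\sum_jt_jK_j,\qquad G_t=I+K_t,\qquad S_t=I-G_t^{-1}.$$
For kernel methods, let $K_1,\dots,K_k$ be the Gram matrices of $k$ kernels. We discard any generator with $K_j=0$.

The penalized sum of squares has minimum $y^\top G_t^{-1}y$, with fitted values $S_ty$. The associated luckiness normalized maximum likelihood code is therefore $Q_t=N(0,G_t)$, whose density we denote by $q_t$. Its redundancy is
$$D(t)=\tfrac12\{b(t)+c(t)\},\qquad b(t)=\mu^\top G_t^{-1}\mu,\qquad c(t)=\log\det G_t-\operatorname{tr}S_t .$$
The optimal redundancy is $R=R(\mu)=\min_tD(t)$.

The choice $A_j=u_ju_j^\top$, with $k=\operatorname{rank}X$, gives the family in (1). We call it the *spectral family*. Ordinary ridge and kernel ridge regression have $k=1$. Group ridge, automatic relevance determination and multiple kernel learning have generators that generally do not commute.

### 3.2 Two-part complexity

Let $\mathcal T\subset\mathbb R_+^k$ be countable, with lengths $\mathcal L$ that satisfy Kraft's inequality $\sum_{\tau\in\mathcal T}e^{-\mathcal L(\tau)}\le1$. Define
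$$\mathrm{COMP}(\mu)=\inf_{\tau\in\mathcal T}\{D(\tau)+\mathcal L(\tau)\}.$$
This is the index of resolvability of Barron and Cover (1991). It bounds the redundancy of the two-part code of length $\inf_\tau\{\mathcal L(\tau)-\log q_\tau(y)\}$, and that of the mixture proportional to $\sum_\tau e^{-\mathcal L(\tau)}Q_\tau$. Neither code uses $\mu$.

## 4. Main results

### 4.1 Characterizing the complexity without an oracle

**Theorem 1.** *Let $K_1,\dots,K_k$ be PSD matrices of any size $n$.*

*(a) For every $\mu\in\mathbb R^n$ and every minimizer $t_\star$ of $D$,*
$$2R=\mathbb E\|S_{t_\star}y-\mu\|^2+c(t_\star).$$

*(b) There are a countable set $\mathcal T$ and lengths $\mathcal L$, depending only on $K_1,\dots,K_k$ and satisfying Kraft's inequality, such that for every $\mu\in\mathbb R^n$,*
$$\mathrm{COMP}(\mu)\le R+k\log\Big(1+\frac Rk\Big)+2\log\log\Big(e+\frac Rk\Big)+Ck.\tag{2}$$

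See Appendix A.2 for the proof. Part (a) is elementary. For the spectral family, $t_{\star,j}=w_j^2$, and part (a) gives both (1) and the oracle risk bound of Section 2.1.

Part (b) is the main statement. In particular, one code has redundancy at most $(1+o(1))R$ whenever $R/k\to\infty$, uniformly over all designs and families.

**Scaling with the dimension.** For the spectral family, concavity in (1) and the bound (2) give
$$n^{-1}\mathrm{COMP}(X\theta_\star)\le\log(1+\|X\theta_\star\|^2/n)+C .$$
Dwivedi et al. report that MDL-COMP per sample grows like $\log d$ for isotropic designs with $d>n$. This growth comes from their description of the penalty, and a valid code avoids it.

**Kernel methods.** Suppose that $\mu$ is the vector of values of $\sum_jf_j$, where $f_j$ lies in the $j$th reproducing kernel Hilbert space. The formula $b(t)=\max_\alpha\{2\alpha^\top\mu-\alpha^\top G_t\alpha\}$ and subadditivity of $\log\det(I+\cdot)$ give
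$$2R\le\sum_j\inf_{s>0}\big\{\|f_j\|_{\mathbb H_j}^2/s+\log\det(I+sK_j)\big\}.$$
For $k=1$ this is Theorem 3 of Dwivedi et al. The code in (2) needs neither the decomposition nor the norms.

The proof of (2) rests on the following bound. Inequalities between vectors are coordinatewise, and a box is a set $[t^-,t^+]=\{t:t^-\le t\le t^+\}$ in $\mathbb R_+^k$.

**Proposition 1.** *There is a universal constant $C_0$ such that, for all $0<\delta\le r$, the set $\{t:c(t)\le r\}$ is covered by at most $(C_0r/\delta)^k$ boxes, each satisfying $c(t^+)-c(t^-)\le\delta$.*

See Appendix A.1 for the proof. A bound in terms of $\log\det G_t$ is much easier, but it would not give (2). For $K_t=I/\sqrt n$, the log-determinant has order $\sqrt n$, whereas $c(t)\le1/2$.

### 4.2 Optimality of the hyperparameter cost

For the spectral family of a design of rank $k$, define
$$\Delta(k,r)=\inf_Q\ \sup_{\mu\in\operatorname{range}(X):\,R(\mu)\le r}\{\mathrm{KL}(P_\mu\|Q)-R(\mu)\}.$$
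The infimum is over all codes, including those that depend on $r$.

**Theorem 2.** *(a) For all $k\ge1$ and $r>0$,*
$$k\log(1+r/k)-2k\le\Delta(k,r)\le k\log(1+r/k)+Ck .$$

*(b) If $L=\log(k/r)\to\infty$ and $r/\log L\to\infty$, then*
$$\Delta(k,r)=(2+o(1))\,\frac{rL}{\log L}.$$

See Appendix A.3 for the proof. Part (a) shows that the coefficient of the second term of (2) is optimal. The proof of its upper bound applies to every family. Thus the spectral family is, up to $O(k)$, the most expensive family with $k$ generators. Part (b) shows that, when $R\ll k$, formula (1) can understate the achievable redundancy by an unbounded factor.

### 4.3 Data-driven tuning and fixed design error

Let $\hat t$ be any measurable minimizer of $-\log q_t(y)$ over $\mathbb R_+^k$, and put $\hat\mu=S_{\hat t}y$. For $k=1$, this is the Prac-MDL-COMP estimator.

**Theorem 3.** *For all PSD matrices $K_1,\dots,K_k$ and all $\mu\in\mathbb R^n$,*
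$$\mathbb E\|\hat\mu-\mu\|^2+\tfrac12\mathbb E\,c(\hat t)\le2R+Ck.\tag{3}$$
*The resulting risk bound fails, for every choice of $C$, if the factor $2$ is lowered. Moreover, for the spectral family, every estimator $\tilde\mu$ satisfies*
$$\sup_{\mu\in\operatorname{range}(X)}\{\mathbb E\|\tilde\mu-\mu\|^2-2R(\mu)\}\ge k/125 .$$

See Appendix A.4 for the proof. In the original units, the in-sample mean squared error is at most $\sigma^2(2R+Ck)/n$.

For $k=1$, the aggregate of Bellec and Yang (2019) competes with the smallest risk in the family, a benchmark that is at most $2R$. Theorem 3 concerns the MDL estimator itself, and it holds for every $k$.

### 4.4 Data-driven tuning and random design error

Let $\mu=X\theta_\star$, where the rows of $X$ are i.i.d. copies of $x$ and are independent of $\xi$. Assume that $\Sigma=\mathbb Exx^\top$ is finite and invertible, and write $\|v\|_\Sigma^2=v^\top\Sigma v$. Assume also that, for some $\kappa,p\in(0,1]$,
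$$\mathbb P(|x^\top v|\ge\kappa\|v\|_\Sigma)\ge p\quad\text{for all }v.\tag{4}$$
Gaussian designs satisfy (4) with universal constants. By the Paley–Zygmund inequality, it also holds whenever the $L^4$ and $L^2$ norms of linear forms are equivalent.

Let $\hat\theta=A_{\hat t}X^\top G_{\hat t}^{-1}y$. Its excess test error is $\|\hat\theta-\theta_\star\|_\Sigma^2$.

**Theorem 4.** *There is a constant $C_1$, depending only on $\kappa$ and $p$, such that for $k\le r\le n/C_1$,*
$$\mathbb P\Big(\|\hat\theta-\theta_\star\|_\Sigma^2>\frac{C_1r}{n}\Big)\le\frac{C_1(\mathbb ER+k)}{r}.$$

See Appendix A.5 for the proof. Consequently, the excess test error is $O_{\mathbb P}((\mathbb ER+k)/n)$ whenever $\mathbb ER+k=o(n)$, for any $d$ and $\Sigma$. This answers the out-of-sample question of Dwivedi et al. in that regime.

## 5. Discussion

The oracle redundancy is an achievable codelength, to first order, when it is large compared with the number of hyperparameters. It then also bounds the error of the estimator used in practice. When the hyperparameters far outnumber it, Theorems 2 and 3 show that both interpretations can fail for every procedure.

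**Future directions.** Our universal constants are large, and we have not tried to optimize them. We do not claim that $\mathcal T$ or the global minimizer $\hat t$ can be computed efficiently for large $k$. The sharp cost for $R\ll k$ is determined here only for the spectral family. Unknown noise variance is not treated.

## Appendix A. Proofs

Write $c(t)=\operatorname{tr}g(K_t)$, where $g(x)=\log(1+x)-x/(1+x)$ and $g'(x)=x/(1+x)^2$. If $s\le t$, then $S_s\preceq S_t$, $b(s)\ge b(t)$ and $c(s)\le c(t)$. The sublevel sets of $c$ are compact, so all minima over $t$ used here exist. We also have
$$\|S_t\|_F^2\le2c(t),\qquad c(s+t)\le8\{c(s)+c(t)\}.\tag{5}$$
The first inequality follows from $-\log(1-z)-z\ge z^2/2$ on $[0,1)$. For the second, $g'(x)/x$ is decreasing, so $g(2x)\le4g(x)$ and $g(x+x')\le4g(x)+4g(x')$. Now apply Weyl's inequality, by which eigenvalues $2i-1$ and $2i$ of $K_s+K_t$, in decreasing order, are at most $\lambda_i(K_s)+\lambda_i(K_t)$.

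Whenever we cover a set by boxes, we discard those that do not meet it.

### A.1 Proof of Proposition 1

We claim the following.

- **(I)** For every $\tau$ and $\delta>0$, the box $[0,\tau]$ is covered by at most $\{e(1+2c(\tau)/\delta)\}^k$ boxes with $c(t^+)-c(t^-)\le\delta$.
- **(II)** For every $r>0$, the set $\{c\le r\}$ is covered by at most $2^{105k}$ boxes $[0,\tau]$ with $c(\tau)\le2r$.

Together they give the proposition with $C_0=5e\cdot2^{105}$. Each claim needs a lemma. The first lemma extends to several coordinates the binning used for ordered smoothers (Kneip, 1994; Bellec and Yang, 2019).

**Lemma 1.** *Let $H(t)=\log\det(I+\sum_jt_jN_j)$ with $N_j\succeq0$. For any $\tau$ and any $r,\delta>0$, the set $\{t\le\tau:H(t)\le r\}$ is covered by at most $\{e(1+r/\delta)\}^k$ boxes in $[0,\tau]$ with $H(t^+)-H(t^-)\le\delta$.*

*Proof.* The derivative $\partial_jH=\operatorname{tr}\{(I+\sum_it_iN_i)^{-1}N_j\}$ is nonnegative and is nonincreasing in every coordinate. Put $\eta=\delta/k$. Given $t$ in the set, define successively for $j=1,\dots,k$
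$$\phi_j(s)=H(t_1^-,\dots,t_{j-1}^-,s,0,\dots,0)-H(t_1^-,\dots,t_{j-1}^-,0,\dots,0),\qquad a_j=\lfloor\phi_j(t_j)/\eta\rfloor,$$
$$[t_j^-,t_j^+]=\{s\in[0,\tau_j]:a_j\eta\le\phi_j(s)\le(a_j+1)\eta\}.$$
The resulting box contains $t$ and is determined by $(a_1,\dots,a_k)$. We have $\eta\sum_ja_j\le\sum_j\phi_j(t_j^-)=H(t^-)\le r$. Hence there are at most $\binom{\lfloor kr/\delta\rfloor+k}{k}\le\{e(1+r/\delta)\}^k$ boxes.

Now pass from $t^-$ to $t^+$ one coordinate at a time. While coordinate $j$ moves, all other coordinates are at least as large as in the definition of $\phi_j$. So $H$ increases by at most $\phi_j(t_j^+)-\phi_j(t_j^-)\le\eta$ in that step. ∎

**Proof of claim (I).** We may assume $\tau\ne0$. Set $W=K_\tau(I+2K_\tau)^{-1}$ and $H(t)=\log\det(I+W^{1/2}K_tW^{1/2})$. For $t\le\tau$,
$$g'(K_t)\preceq W^{1/2}(I+W^{1/2}K_tW^{1/2})^{-1}W^{1/2}.\tag{6}$$
Indeed, if $K_t$ is invertible, the two sides are $(K_t^{-1}+2I+K_t)^{-1}$ and $(K_\tau^{-1}+2I+K_t)^{-1}$, and $K_t^{-1}\succeq K_\tau^{-1}$. In general, add $\epsilon I$ to $K_t$ and $K_\tau$ and let $\epsilon\to0$.

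Taking the trace of (6) against $K_j$ gives $\partial_jc\le\partial_jH$ on $[0,\tau]$. Thus $c(t^+)-c(t^-)\le H(t^+)-H(t^-)$ for every box in $[0,\tau]$.

Finally, $H(\tau)$ is the sum of $\log\{(1+x)^2/(1+2x)\}$ over the eigenvalues $x$ of $K_\tau$. This function vanishes at zero and has derivative $2x/\{(1+x)(1+2x)\}\le2g'(x)$. So $H(\tau)\le2c(\tau)$, and Lemma 1 with $r=2c(\tau)$ gives (I). ∎

The second lemma adapts the minimax argument used for majority tournaments by Alon et al. (2006).

**Lemma 2.** *Every finite nonempty set $\mathcal U\subset\mathbb R^k$ contains eight points, not necessarily distinct, whose coordinatewise maximum $\tau^0$ satisfies $\#\{j:t_j\le\tau_j^0\}\ge k/5$ for all $t\in\mathcal U$.*

*Proof.* The game on $\mathcal U$ with payoff $\sum_j\operatorname{sign}(s_j-t_j)$ is antisymmetric, so it has value zero. Hence there is a random point $s\in\mathcal U$ with $\sum_j\mathbb P(s_j\ge t_j)\ge k/2$ for every $t\in\mathcal U$.

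Let $z_j$ be the largest number with $\mathbb P(s_j\ge z_j)\ge1/4$. If $t_j\le z_j$ for exactly $m$ indices, then $m+(k-m)/4\ge k/2$, so $m\ge k/3$. The maximum of eight independent copies of $s$ falls below $z_j$ for at most $(3/4)^8k$ indices on average. Fix a realization with at most that many. Since $1/3-(3/4)^8>1/5$, the lemma follows. ∎

**Proof of claim (II).** We use induction on $k$, over all families of generators. The case $k=0$ is trivial.

Round the compact set $\{c\le r\}$ upward to a fine grid. By uniform continuity, this gives a finite set $\mathcal U\subset\{c\le2r\}$ such that every point of $\{c\le r\}$ lies below a point of $\mathcal U$. Take $\tau^0$ from Lemma 2. It lies below a sum of eight points of $\mathcal U$, so three rounds of (5) give $c(\tau^0)\le8^4\cdot2r=2^{13}r$.

Let $c(t)\le r$ and $J=\{j:t_j>\tau_j^0\}$. Then $|J|\le4k/5$. Setting the coordinates of $t$ outside $J$ to zero does not increase $c$. By the induction hypothesis for $(K_j)_{j\in J}$, the resulting vector lies below one of at most $2^{84k}$ points $\tau'$ with $c(\tau')\le2r$. Therefore $t\le\tau^0+\tau'$, and $c(\tau^0+\tau')\le2^{17}r$ by (5).

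Over all $J$, there are at most $2^{85k}$ boxes $[0,\tau^0+\tau']$. By (I) with $\delta=r$, each is covered by at most $2^{20k}$ boxes on which $c$ varies by at most $r$. Those that meet $\{c\le r\}$ have $c(t^+)\le2r$. Their upper corners number at most $2^{105k}$, which closes the induction. ∎

### A.2 Proof of Theorem 1

**Part (a).** The derivative of $s\mapsto D(st_\star)$ vanishes at $s=1$. With all matrices evaluated at $t_\star$, this says that $\mu^\top G^{-1}KG^{-1}\mu=\operatorname{tr}S^2$. Since $G^{-1}=G^{-2}+G^{-1}KG^{-1}$, we get
$$b(t_\star)=\|G^{-1}\mu\|^2+\operatorname{tr}S^2=\mathbb E\|Sy-\mu\|^2 .$$

**Part (b).** For $\ell\ge0$, let $\mathcal T_\ell$ consist of the upper corners in Proposition 1 with $r=2^\ell k$ and $\delta=k$. On $\mathcal T=\bigcup_\ell\mathcal T_\ell$, define
$$\mathcal L(\tau)=\min_{\ell:\,\tau\in\mathcal T_\ell}\big\{\log[(\ell+1)(\ell+2)]+k\log(C_02^\ell)\big\}.$$
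Kraft's inequality holds because $|\mathcal T_\ell|\le(C_02^\ell)^k$ and $\sum_{\ell\ge0}[(\ell+1)(\ell+2)]^{-1}=1$.

Given $\mu$, take the least $\ell$ with $2^\ell k\ge2R$, so that $2^\ell\le4(1+R/k)$. Since $c(t_\star)\le2R$, some $\tau\in\mathcal T_\ell$ satisfies $\tau\ge t_\star$ and $c(\tau)\le c(t_\star)+k$. Since $b$ is nonincreasing, $D(\tau)\le R+k/2$. Finally,
$$\mathcal L(\tau)\le2\log\{6\log(e+R/k)\}+k\log\{4C_0(1+R/k)\},$$
and (2) follows. ∎

### A.3 Proof of Theorem 2

Rotate so that the left singular vectors of $X$ are the first $k$ coordinate vectors. Then $\mu=(m_1,\dots,m_k,0,\dots,0)$ and $R(\mu)=\sum_jz_j$, where $z_j=\frac12\log(1+m_j^2)$. For the lower bounds, we use that $\mathbb E\,\mathrm{KL}(P_\mu\|Q)\ge I(\mu;y)$ for every code $Q$ and every prior on $\mu$.

**Part (a).** For the upper bound, take the uniform mixture of the codes $Q_\tau$ at the upper corners in Proposition 1, at level $2r+k$ and with $\delta=k$. As in Appendix A.2, its excess redundancy is at most $k/2+k\log\{C_0(1+2r/k)\}$.

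For the lower bound, let the $z_j$ be independent and uniform on $[0,r/k]$, and give the $m_j$ independent random signs. Since $d|m_j|/dz_j\ge e^{z_j}$, the differential entropy of $m_j$ is at least $\log(2r/k)+\mathbb Ez_j$. Adding independent noise does not decrease entropy. Hence
$$\Delta(k,r)\ge I(\mu;y)-\mathbb ER(\mu)\ge k\log(2r/k)-\tfrac k2\log(2\pi e)\ge k\log(r/k)-k.$$
This proves the claim for $r\ge k$. For $r<k$, use $\Delta\ge0$, which follows by taking $\mu=0$.

**Part (b), upper bound.** Put $\epsilon=r/k$. Encode each of the first $k$ coordinates by $(1-\epsilon)N(0,1)+\epsilon\,\mathrm{Cauchy}$, and the others by $N(0,1)$. Keeping one mixture component at a time, and using Jensen's inequality for the Cauchy component, bounds the redundancy of coordinate $j$ by
$$\min\{m_j^2/2+2\epsilon,\ L+1+2z_j\}.$$
If $m_j^2\le2L$, then $m_j^2/2\le2Lz_j/\log(1+2L)$, because $x/\log(1+x)$ is increasing. Otherwise $2z_j\ge\log(1+2L)$, and we use the second term. The total redundancy is therefore at most $2r(L+1)/\log(1+2L)+4r$.

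**Part (b), lower bound.** Form $s=\lfloor2r/\log(1+16L)\rfloor$ disjoint blocks of $N=\lfloor k/r\rfloor$ coordinates, which is possible for large $L$. Independently in each block, set one uniformly chosen coordinate to $4\sqrt L$. Set all other coordinates to zero. Then $R(\mu)\le r$.

The largest observation in a block identifies the chosen coordinate, except with probability at most $Ne^{-4L}\le e^{-3L}$. Fano's inequality gives
$$I(\mu;y)\ge s\{(1-e^{-3L})\log N-\log2\}=(2-o(1))\,rL/\log L .$$
Subtracting $r$ does not change the leading term. ∎

### A.4 Proof of Theorem 3

Let $t_0$ be a minimizer of $b+2c$. It is deterministic. Define
$$h(t)=b(t)-b(t_0)+3c(t),\qquad Z(t)=\xi^\top S_t\xi-\operatorname{tr}S_t,\qquad Y(t)=\xi^\top(S_t-S_{t_0})\mu .$$
The choice of $t_0$ gives $h(t)\ge c(t)+2c(t_0)$. We claim that there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le Ck$ such that
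$$|Z(t)|+|Y(t)|\le h(t)/32+\Gamma\quad\text{for all }t\in\mathbb R_+^k.\tag{7}$$
We first deduce (3) from this claim.

The estimator $\hat t$ minimizes
$$M(t)=2\log\frac{p_\mu(y)}{q_t(y)}=b(t)+c(t)+2\xi^\top G_{t_0}^{-1}\mu-2Y(t)-Z(t),$$
and $\mathbb EM(t)=2D(t)$ for fixed $t$. Use $M(\hat t)\le M(t_0)$, claim (7), and $c(t_0)=h(t_0)/3\le h(\hat t)/2$. This gives
$$\tfrac12h(\hat t)-2c(\hat t)\le2D(\hat t)-2D(t_0)\le2Y(\hat t)+Z(\hat t)-Z(t_0)\le\tfrac14h(\hat t)+3\Gamma .$$
Therefore
$$h(\hat t)\le8c(\hat t)+12\Gamma.\tag{8}$$

The derivative of $s\mapsto M(s\hat t)$ vanishes at $s=1$, so
$$y^\top G_{\hat t}^{-1}K_{\hat t}G_{\hat t}^{-1}y=\operatorname{tr}S_{\hat t}.\tag{9}$$
Hence $M(\hat t)=\|y-\hat\mu\|^2-\|\xi\|^2+2\operatorname{tr}S_{\hat t}+c(\hat t)$. Expanding the square, and then applying (7) and (8), we obtain
$$\begin{aligned}\|\hat\mu-\mu\|^2+c(\hat t)&=M(\hat t)-2\xi^\top G_{t_0}^{-1}\mu+2Z(\hat t)+2Y(\hat t)\\&\le M(t_\star)-2\xi^\top G_{t_0}^{-1}\mu+\tfrac12c(\hat t)+3\Gamma .\end{aligned}$$
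Subtracting $\frac12c(\hat t)$ and taking expectations proves (3).

#### A.4.1 Proof of claim (7)

The idea is to reduce the supremum over a box to its $2^k$ vertices by convexity.

**A decomposition.** For $t\le\tau$, the resolvent identity gives $S_\tau-S_t=B_t+E_t$, where
$$B_t=G_\tau^{-1}(K_\tau-K_t)G_\tau^{-1},\qquad E_t=G_\tau^{-1}(K_\tau-K_t)G_t^{-1}(K_\tau-K_t)G_\tau^{-1}.$$
Both matrices lie between $0$ and $S_\tau$. The matrix $B_t$ is affine in $t$. Since $E_t=G_t^{-1}-G_\tau^{-1}-B_t$, the function $t\mapsto\xi^\top E_t\xi$ is convex. Moreover,
$$\operatorname{tr}E_t\le2\{c(\tau)-c(t)\}.\tag{10}$$
To see this, put $V=G_t^{1/2}G_\tau^{-1}G_t^{1/2}$, so that $0\prec V\preceq I$. Then $\operatorname{tr}E_t=\|G_t^{-1/2}(I-V)\|_F^2\le\|I-V\|_F^2$, whereas
$$c(\tau)-c(t)=-\log\det V-\operatorname{tr}\{G_t^{-1}(I-V)\}\ge-\log\det V-\operatorname{tr}(I-V)\ge\tfrac12\|I-V\|_F^2 .$$

**A union bound.** Fix a constant $\eta\in(0,1)$, to be chosen below. For a fixed matrix $0\preceq N\preceq I$ and $x>0$, with probability at least $1-4e^{-x}$,
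$$|\xi^\top N\xi-\operatorname{tr}N|\le2\|N\|_F\sqrt x+2x,\qquad|\xi^\top N\mu|\le\eta\,\mu^\top N\mu+\frac{x}{2\eta}.\tag{11}$$
The first bound is Lemma 1 of Laurent and Massart (2000). The second follows from the Gaussian tail bound and $\|N\mu\|^2\le\mu^\top N\mu$.

For each $\ell\ge0$, apply Proposition 1 with $r=2^\ell k$ and $\delta=\eta^2r$. For each box $[t^-,\tau]$, list the matrices $B_v$ and $E_v$ at all its vertices $v$, together with
$$S_\tau,\qquad S_{\tau+t_0}-S_\tau,\qquad S_{\tau+t_0}-S_{t_0}.$$
At most $(7C_0/\eta^2)^k$ matrices are listed at each level. Let $U\ge0$ be the least number such that, for every $\ell$, all matrices at level $\ell$ satisfy (11) with
$$x=k\log(56C_0/\eta^2)+\ell+U .$$
Then $\mathbb P(U>u)\le4\cdot8^{-k}\sum_\ell e^{-\ell-u}\le e^{-u}$, so $\mathbb EU\le1$.

Now fix $t$. Take the least $\ell$ with $r=2^\ell k\ge c(t)+c(t_0)$, so that $r\le k+2h(t)$. Take a box $[t^-,\tau]$ at this level that contains $t$. Then $c(\tau)+c(t_0)\le2r$.

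**The quadratic term.** By (5), $\|B_v\|_F^2\le\|S_\tau\|_F^2\le4r$. Hence (11) bounds both $|Z(\tau)|$ and $|\xi^\top B_v\xi-\operatorname{tr}B_v|$ by $\eta r+6x/\eta$. Since $B_t$ is affine, the second bound also holds at $t$.

By (10), $\|E_v\|_F^2\le\operatorname{tr}E_v\le2\delta$. Convexity and (11) give
$$0\le\xi^\top E_t\xi\le\max_v\xi^\top E_v\xi\le4\delta+3x.\tag{12}$$
Also $0\le\operatorname{tr}E_t\le2\delta$. Adding the three contributions gives $|Z(t)|\le6\eta r+15x/\eta$.

**The linear term.** The function $|\xi^\top B_t\mu|-\eta\mu^\top B_t\mu$ is convex in $t$, so it is at most $x/(2\eta)$ on the box. By Cauchy–Schwarz and (12),
$$|\xi^\top E_t\mu|\le\eta\mu^\top E_t\mu+\frac{\xi^\top E_t\xi}{4\eta}\le\eta\mu^\top E_t\mu+\eta r+\frac{3x}{4\eta}.$$
Since $S_t-S_{t_0}=(S_{\tau+t_0}-S_{t_0})-(S_{\tau+t_0}-S_\tau)-B_t-E_t$, it follows that
$$|Y(t)|\le\eta\{b(t)+b(t_0)-2b(\tau+t_0)\}+\eta r+3x/\eta .$$
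By the choice of $t_0$ and (5), $b(\tau+t_0)\ge b(t_0)-2c(\tau+t_0)\ge b(t_0)-32r$. Thus $|Y(t)|\le\eta h(t)+65\eta r+3x/\eta$.

**Conclusion.** We have $\ell\le\eta^22^\ell+\log_2(\eta^{-2})$, with $2^\ell\le r\le k+2h(t)$. So the two bounds give
$$|Z(t)|+|Y(t)|\le179\,\eta\,h(t)+C_\eta(k+U),$$
where $C_\eta$ depends only on $\eta$. Taking $\eta=1/(32\cdot179)$ proves (7). ∎

#### A.4.2 Sharpness

Take $k=1$ and $K_1=I_n$. Then $\hat\mu=(1-n/\|y\|^2)_+\,y$. With $\|\mu\|$ fixed and $n\to\infty$,
$$\mathbb E\|\hat\mu\|^2\le n^{-1}\mathbb E(\|y\|^2-n)^2\to2 .$$
For $\|\mu\|\ge\sqrt2$, the risk is therefore at least $(\|\mu\|-\sqrt2)^2-o(1)$, while $2R\le2D(0)=\|\mu\|^2$. Taking $\|\mu\|$ large rules out any factor below $2$.

For the spectral family, use the coordinates of Appendix A.3. Let the $m_j$ be i.i.d. Bernoulli with mean $\epsilon=1/20$. The posterior mean of $m_j$ is $\epsilon\Lambda/(1-\epsilon+\epsilon\Lambda)$, where $\Lambda=e^{y_j-1/2}$. Since $\Lambda^2$ has mean $e$ under $N(0,1)$, the posterior mean has second moment at most $e\epsilon^2/(1-\epsilon)$.

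The Bayes risk is thus at least $k\epsilon(1-e/19)$, while the prior mean of $2R$ is $k\epsilon\log2$. The difference exceeds $k/125$. ∎

### A.5 Proof of Theorem 4

Put $\Phi=3\sqrt{nr}$, $a=32/(\kappa p)^2$ and $\varrho^2=C_1r/n$. Define
$$F(t)=\log\det G_t,\qquad\bar F(t)=\log\det(I+n\Sigma^{1/2}A_t\Sigma^{1/2}),\qquad\Theta_t=\{A_t^{1/2}w:\|w\|^2\le\Phi\}.$$
All three are nondecreasing in $t$. We claim that, for $C_1$ large enough, each of the following holds with probability at least $1-e^{-p^2n/8}$.

- **(III)** For a fixed $t$ with $\bar F(t)\ge(a+1)\Phi$, we have $F(t)>\Phi$.
- **(IV)** For a fixed $\tau$ with $\bar F(\tau)\le(a+3)\Phi$, every $\theta\in\Theta_\tau$ with $\|\theta-\theta_\star\|_\Sigma>\varrho$ satisfies $\|X(\theta-\theta_\star)\|^2>r$.

We first deduce the theorem. Apply Theorem 3 conditionally on $X$. By Markov's inequality, the event
$$\|X(\hat\theta-\theta_\star)\|^2+c(\hat t)\le r$$
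fails with probability at most $C(\mathbb ER+k)/r$. On this event, (5) gives $\operatorname{tr}S_{\hat t}\le\sqrt{2nr}$. Hence $F(\hat t)\le\Phi$, and (9) gives $\hat\theta\in\Theta_{\hat t}$.

By Lemma 1, cover the bounded set $\{\bar F\le(a+2)\Phi\}$ by at most $\{e(a+3)\}^k$ boxes on which $\bar F$ varies by at most $\Phi$. Apply (III) to every lower corner that meets its hypothesis, and (IV) to every upper corner. Since $k\le n/C_1$, the total failure probability is at most $2e^{-p^2n/16}\le32/(p^2r)$ for large $C_1$.

Suppose that all these events hold. If $\bar F(\hat t)>(a+2)\Phi$, then $\bar F(s\hat t)=(a+2)\Phi$ for some $s<1$. The lower corner $t^-$ of a box containing $s\hat t$ then satisfies $F(\hat t)\ge F(t^-)>\Phi$, a contradiction. So $\hat t$ lies in one of the boxes, and $\hat\theta\in\Theta_\tau$ for its upper corner $\tau$. Claim (IV) gives $\|\hat\theta-\theta_\star\|_\Sigma\le\varrho$, as required.

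**Proof of claim (III).** Take $C_1$ large enough that $a\Phi\le n$. The matrices
$$V_i=A_t^{1/2}\Big(I+A_t^{1/2}\sum_{l\le i}x_lx_l^\top A_t^{1/2}\Big)^{-1}A_t^{1/2}$$
decrease with $i$. The determinant lemma and concavity of $\log\det$ give
$$F(t)=\sum_{i=1}^n\log(1+x_i^\top V_{i-1}x_i),\qquad\bar F(t)\le F(t)+n\operatorname{tr}(V_n\Sigma).$$
So $F(t)\le\Phi$ forces $\operatorname{tr}(V_i\Sigma)\ge a\Phi/n$ for all $i$.

Let $V=\sum_lv_lv_l^\top$ be fixed and nonzero. Average the indicators of $\{|x^\top v_l|\ge\kappa\|v_l\|_\Sigma\}$ with weights proportional to $\|v_l\|_\Sigma^2$. The average lies in $[0,1]$ and has mean at least $p$ by (4). Hence
$$\mathbb P\{x^\top Vx\ge\tfrac12p\kappa^2\operatorname{tr}(V\Sigma)\}\ge p/2 .$$
Apply this to $x_i$ and $V_{i-1}$, conditionally on the earlier rows. By the Azuma–Hoeffding inequality, the event occurs for at least $pn/4$ indices, except with probability $e^{-p^2n/8}$. In that case, $F(t)\le\Phi$ would imply
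$$F(t)\ge\frac{pn}4\log\Big(1+\frac{p\kappa^2a\Phi}{2n}\Big)\ge\frac{p^2\kappa^2a\Phi}{16}=2\Phi,$$
a contradiction. ∎

**Proof of claim (IV).** We use Mendelson's (2015) small-ball inequality, in the form of Tropp (2015, Proposition 5.1). Under (4), for a set $\mathcal V$ of vectors with $\|v\|_\Sigma=1$, it states that with probability at least $1-e^{-u^2/2}$,
$$\inf_{v\in\mathcal V}\|Xv\|\ge\tfrac\kappa2(p\sqrt n-u)-2\omega,\qquad\omega=\mathbb E\sup_{v\in\mathcal V}\zeta^\top v .$$
Here $\zeta=n^{-1/2}\sum_i\varepsilon_ix_i$ with independent random signs $\varepsilon_i$, so $\mathbb E\zeta\zeta^\top=\Sigma$.

Let $\mathcal V$ consist of the vectors $(\theta-\theta_\star)/\|\theta-\theta_\star\|_\Sigma$ for the points $\theta$ in (IV). We may assume that it is nonempty. Let $\theta_0$ be the point of $\Theta_\tau$ nearest to $\theta_\star$ in $\|\cdot\|_\Sigma$, and split $\theta-\theta_\star=(\theta-\theta_0)+(\theta_0-\theta_\star)$.

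After normalization, the second part has a fixed direction and $\Sigma$-norm at most $1$. It contributes at most $1$ to $\omega$. The first part has the form $A_\tau^{1/2}w$ with $\|w\|^2\le4\Phi/\varrho^2$ and $w^\top Tw\le4$, where $T=A_\tau^{1/2}\Sigma A_\tau^{1/2}$. Apply Cauchy–Schwarz with the matrix $I+nT$, and use $\operatorname{tr}\{(I+nT)^{-1}nT\}\le\bar F(\tau)$. This gives
$$\omega\le1+2\sqrt{\Big(1+\frac{\Phi}{n\varrho^2}\Big)\bar F(\tau)}\le\sqrt{\frac n{C_1}}+2\sqrt{(a+3)\,n\Big(\frac3{\sqrt{C_1}}+\frac9{C_1}\Big)} .$$
For large $C_1$, the right side is at most $\kappa p\sqrt n/16$. Taking $u=p\sqrt n/2$ gives $\inf_{\mathcal V}\|Xv\|\ge\kappa p\sqrt n/8$. Hence $\|X(\theta-\theta_\star)\|^2>(\kappa p/8)^2C_1r\ge r$, provided that $C_1\ge64/(\kappa p)^2$. ∎
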